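# Infinite-Horizon Alignment as Markov Games: Tight Bounds on the Cost of Losing the Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. [1] model multi-step alignment as a constant-sum game between two conversations and solve it over occupancy measures. Their reduction needs the joint occupancy measure to factorize, and they ask whether it extends to an infinite horizon. We determine what an extension must cost. Consider games with $n$ state–action pairs and effective horizon $H\ge n$. To guarantee a win rate of $1/2-\epsilon$, a stationary policy needs $\Theta(\min\{\log H,\ \epsilon^{-2}\log^2 n\})$ bits of memory in the worst case. A horizon-free reduction must therefore enlarge the state space to size $n^{\Theta(\epsilon^{-2}\log n)}$, even for deterministic transitions. With only $n^{o(\log n)}$ states, the win rate can be forced arbitrarily close to zero. The matching algorithm simulates $O(\epsilon^{-2}\log n)$ auxiliary conversations and needs no mixing assumption. The same memory threshold appears at finite horizons when the two conversations receive the same random prompts. In that setting we also show, under the randomized Exponential Time Hypothesis, that the algorithm's running time is nearly optimal at constant accuracy.

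## 1 Introduction

A language model can be aligned with non-transitive preferences by computing the equilibrium of a game against a copy of itself. In the multi-step game of Wu et al. [1], each copy holds its own conversation, and the two conversations are compared at every step. Given the step and the first prompt, the conversations are independent. The game is thus bilinear in the occupancy measures, and their algorithm OMPO solves it in $O(\epsilon^{-1})$ updates.

Wu et al. leave the infinite horizon open and identify this factorization as the obstacle [1, Appx. I]. Truncating the game is always possible, but it yields a policy whose size grows with the horizon. A full extension should meet three requirements.

- **Desideratum 1: Stationarity.** The output is a stationary policy, possibly on an enlarged state space.
- **Desideratum 2: Compactness.** That space has size polynomial in the size of the game, whatever the discount factor.
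- **Desideratum 3: Equilibrium guarantee.** The policy wins at rate at least $1/2-\epsilon$ against every opponent.

In this paper, we show that the three are incompatible for every $\epsilon<1/2$. We also determine how far Desideratum 2 must be relaxed, up to a constant in the exponent. Table 1 compares our results with earlier ones, and Appx. A discusses related work.

**Table 1.** Worst-case memory of an $\epsilon$-approximate equilibrium in games with $n$ state–action pairs.

| Setting | Memory in bits | Reference |
|---|---|---|
| Finite horizon, independent conversations | none beyond the step and the first prompt | [1] |
| Average reward, ergodic chains, stationary opponents | none | [2, 3] |
| **Discounted, independent conversations** | $\Theta(\min\{\log H,\epsilon^{-2}\log^2n\})$ | Thm. 1 |
| **Finite horizon, shared prompts** | $\Theta(\epsilon^{-2}\log^2n)$ beyond the step | Thms. 3, 4 |

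## 2 Problem setting: Multi-step RLHF without factorization

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$. The logarithm $\log$ is binary and $\ln$ is natural. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. Primes mark the variables of the opponent.

### 2.2 Problem formulation

A game has finite sets of states $\mathcal S$, actions $\mathcal A$ and shared prompts $\mathcal X$. Its *size* is the cardinality of $\mathcal Z=\mathcal S\times\mathcal A$. The preference $r:\mathcal Z^2\to[0,1]$ satisfies $r(z,z')+r(z',z)=1$.

Both players start from a common state $S_1=S_1'$, which may be random. The prompts $X_2,X_3,\dots$ are i.i.d. and seen by both. Given the past and $X_{h+1}$, the next states are drawn independently:
$$S_{h+1}\sim f(\cdot\mid S_h,A_h,X_{h+1}),\qquad S'_{h+1}\sim f(\cdot\mid S'_h,A'_h,X_{h+1}).$$
The game is *independent* if $|\mathcal X|=1$. This is the model of [1], in which all later prompts are part of the private transitions.

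A policy may use private randomness, its own history and the shared prompts so far. With $Z_h=(S_h,A_h)$, the win rate and the guarantee of a policy are
$$W(\pi,\pi')=\sum_{h\ge1}w_h\,\mathbb E\,r(Z_h,Z'_h),\qquad \underline W(\pi)=\inf_{\pi'}W(\pi,\pi').$$
At *finite horizon* $H$, we set $w_h=1/H$ for $h\le H$ and $w_h=0$ afterwards. In the *discounted* game, $w_h=(1-\gamma)\gamma^{h-1}$ and $H=1/(1-\gamma)$. In both cases $w$ is nonincreasing and $w_1=1/H$.

**Definition 1.** A policy is an *$\epsilon$-approximate Nash equilibrium* ($\epsilon$-NE) if $\underline W(\pi)\ge1/2-\epsilon$.

This is the notion of [1], normalized per step.

**Definition 2.** A *stationary controller* has a finite memory set $\mathcal M$ and three kernels:
$$M_1\sim\kappa_1(\cdot\mid S_1),\quad A_h\sim\kappa_2(\cdot\mid S_h,M_h),\quad M_{h+1}\sim\kappa_3(\cdot\mid S_h,M_h,A_h,X_{h+1},S_{h+1}).$$
It uses $\log|\mathcal M|$ bits. A *clocked controller* may let the kernels depend on $h$ at no charge.

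A stationary controller is a stationary policy on the enlarged space $\mathcal S\times\mathcal M$. The enlargement may be randomized and tailored to the game and to $\gamma$. Mixtures of stationary policies and policies with a bounded context window are special cases.

### 2.3 The occupancy measure view

Fix $S_1$ in an independent game, and let $d_h,d'_h$ be the laws of $Z_h,Z'_h$. Then
$$W=\Big\langle r,\ \sum_hw_h\,d_h\otimes d'_h\Big\rangle .$$
Each summand factorizes, but the sum need not. For example, two players moving around the same cycle are always in the same state, which their time-averaged occupancy measures do not record.

A clock restores the factorization. Keep the first $H_0=\lceil H\ln(1/\epsilon)\rceil$ steps of the discounted game. Their contribution to $W-1/2$ is an antisymmetric bilinear form on the polytope of feasible $(d_1,\dots,d_{H_0})$. By the minimax theorem, some policy depending only on $(h,S_1,S_h)$ makes this contribution nonnegative against all opponents. The remaining steps have weight at most $\epsilon$. Storing $S_1$ and $\min\{h,H_0+1\}$ therefore gives a stationary $\epsilon$-NE controller with
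$$\log\big(|\mathcal S|(H_0+1)\big)\ \text{bits}.\tag{1}$$

## 3 Lower bounds and a matching algorithm

### 3.1 The memory needed at infinite horizon

Let $\mathrm{mem}(n,H,\epsilon)$ be the least $b$ such that every independent game of size at most $n$, with discount $1-1/H$, has a stationary $\epsilon$-NE controller with at most $b$ bits.

**Theorem 1 (Tight memory bound).** For all sufficiently large $n$, all $H\ge n$ and all $\epsilon\in[n^{-1/32},1/15]$,
$$\mathrm{mem}(n,H,\epsilon)=\Theta\!\left(\min\Big\{\log H,\ \frac{\log^2n}{\epsilon^2}\Big\}\right),$$
with absolute constants. The lower bound holds for games with a fixed initial state and deterministic transitions.

So the clock in (1) is optimal, up to a constant factor in bits, until the horizon becomes quasi-polynomial. After that point the cost stops growing. The next theorem shows that too little memory can mean losing almost every comparison.

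**Theorem 2 (Almost certain defeat).** For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For all sufficiently large $n$ and all $H\ge n$, there is a deterministic independent discounted game of size at most $n$ in which every stationary controller with at most $c_\delta\min\{\log H,\log^2n\}$ bits has $\underline W\le\delta$.

The proofs are in Appx. B.1–B.3. In the hard games, each player privately enters one of several cycles, whose lengths involve distinct primes. The current time encodes a nearly uniform table, with one row per cycle. A player is questioned about the row held by the opponent. Each state stores only one row, but good play requires remembering a constant fraction of the table's information.

**Remark 1.** Both lower bounds also hold for stationary controllers at finite horizon $H$. The stationary approximation used for large $H$ in [1, Sec. 3.2] thus has no worst-case guarantee on finite state spaces.

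**Remark 2.** Ergodicity alone does not help. Let each player jump to a uniform state with probability $\vartheta$ per step. Every stationary policy then induces an ergodic chain. By coupling, win rates change by at most $2\vartheta H$, which is negligible for small $\vartheta$.

### 3.2 An algorithm with optimal memory

Let $R=r-1/2$, extended bilinearly to distributions on $\mathcal Z$, and suppose $|\mathcal Z|\le n$ with $n\ge2$. Given $z^1,z^2,\dots\in\mathcal Z$, define *forecasts* recursively by
$$p^k(z)\ \propto\ \exp\Big(\eta\sum_{j<k}\big[R(z,z^j)-R(z,p^j)\big]\Big),\qquad \eta=\sqrt{2\ln n/K}.\tag{2}$$
Thus $p^k$ is a fixed function of $z^1,\dots,z^{k-1}$. The index $k$ counts conversations, and (2) is evaluated afresh at every time step.

> **Algorithm 1 (Shadow play)**
>
> 1. For $k=1,\dots,K$, form the following MDP $\mathcal P_k$.
>    - Its state is $(s^1,\dots,s^k)\in\mathcal S^k$ and its action is $a^k\in\mathcal A$.
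>    - Each component $j<k$ plays $a^j=\pi^j(s^1,\dots,s^j)$. Write $z^j=(s^j,a^j)$.
>    - All components move by $f$, with one common prompt and otherwise independently.
>    - The reward is $R(z^k,p^k)$.
>
>    Let $\pi^k$ be an optimal deterministic Markov policy of $\mathcal P_k$. Take it stationary in the discounted case and step-dependent at finite horizon.
> 2. **Output** the following controller. Draw $k\in[K]$ uniformly and start all components at $S_1$. Simulate components $1,\dots,k-1$ on the observed prompts, and play the real conversation as component $k$.

**Theorem 3 (Guarantee of shadow play).** In every game of size at most $n$, independent or not, the output of Algorithm 1 satisfies
$$\underline W\ge\frac12-\sqrt{\frac{2\ln n}{K}}.$$
It has at most $K|\mathcal S|^{K-1}$ memory states. It is stationary in the discounted case and clocked at finite horizon. In particular, $K=\lceil2\epsilon^{-2}\ln n\rceil$ gives an $\epsilon$-NE with $O(\epsilon^{-2}\log^2n)$ bits.

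The proof is in Appx. B.4. The discounted algorithm solves $K$ linear programs of size $n^{O(K)}$. At finite horizon, backward induction takes $H|\mathcal X|\,n^{O(K)}$ operations.

**Remark 3.** Consider any method whose output after $K$ updates is a stationary controller with $O(K\log n)$ bits. By Thm. 1, it needs $\Omega(\epsilon^{-2}\log n)$ updates when $H$ is large. Algorithm 1 is optimal in this class, and optimism cannot bring the rate to $\epsilon^{-1}$ within it.

### 3.3 Shared prompts

In [1, Appx. H], both players are asked the same question at each turn. If these questions are random, the factorization fails already at finite horizon. A clock no longer repairs it.

**Theorem 4 (Memory with shared prompts).** Allow shared prompts with $|\mathcal X|\le n$, and let $H\ge n$ be a finite or effective horizon. The lower bounds of Thms. 1 and 2 then hold for clocked controllers, with the term $\log H$ removed from the minima.

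Here we can also bound the running time. A *solver* is a randomized algorithm that reads the tables of a finite-horizon game and then plays one episode online. The size, $|\mathcal X|$ and $H$ are all at most $n$. We use the randomized Exponential Time Hypothesis (ETH) in its clause form [27]: no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

**Theorem 5 (Time with shared prompts).** Assume randomized ETH and fix $\delta>0$. No solver with total running time $n^{o(\log n/(\log\log n)^4)}$ achieves $\underline W\ge\delta$ in every game.

Algorithm 1 achieves $\underline W\ge0.49$ with $n^{O(\log n)}$ operations, so the exponent is nearly tight. The proofs are in Appx. B.3 and B.5.

## 4 Conclusion

The occupancy measure reduction of [1] has no extension to infinite horizons that is both stationary and of polynomial size. The smallest horizon-free enlargement has size $n^{\Theta(\epsilon^{-2}\log n)}$, and shadow play attains it. Shared random prompts impose the same cost at finite horizon. Open directions are listed in Appx. C.

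## References

[1] Y. Wu, L. Viano, Y. Chen, Z. Zhu, K. Antonakopoulos, Q. Gu, V. Cevher. Multi-step alignment as Markov games: An optimistic online mirror descent approach with convergence guarantees. arXiv:2502.12678.

[2] E. Altman et al. Constrained cost-coupled stochastic games with independent state processes. *Oper. Res. Lett.*, 2008.

[3] S. R. Etesami. Learning stationary Nash equilibrium policies in $n$-player stochastic games with independent chains. arXiv:2201.12224.

[4] L. Shapley. Stochastic games. *PNAS*, 1953.

[5] K. Chatterjee, R. Ibsen-Jensen. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.

[6] K. A. Hansen, R. Ibsen-Jensen, A. Neyman. Stochastic games with limited public memory. arXiv:2505.02623.

[7] S. Bose, R. Ibsen-Jensen, P. Totzke. Bounded-memory strategies in partial-information games. arXiv:2405.09406.

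[8] J. Colaço Carr, P. Panangaden, D. Precup, B. Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367.

[9] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[10] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[11] M. Chrobak. Finite automata and unary languages. *Theor. Comput. Sci.*, 1986.

[12] E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. arXiv:1407.3740.

[13] A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM*, 2002.

[14] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[15] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

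[16] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[17] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.

[18] D. Foster, R. Vohra. Calibrated learning and correlated equilibrium. *Games Econ. Behav.*, 1997.

[19] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739.

[20] G. Farina, J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.

[21] R. Carmona, M. Laurière. Mean field reinforcement learning: Theory and algorithms for mean field control. arXiv:2607.01525.

[22] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

[23] S. Aaronson, A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.

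[24] A. Chakrabarti, G. Cormode, A. McGregor. Annotations in data streams. *ICALP*, 2009.

[25] A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.

[26] S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. *CCC*, 2014.

[27] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[28] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

## Contents of the Appendix

- Appx. A reviews related work and credits the techniques used.
- Appx. B contains all proofs.
- Appx. C states limitations and open directions.

## A Related work

**Preference games and independent chains.** Besides [1], the closest works are [2, 3]. They study privately controlled chains under the average reward, where ergodicity makes the long-run joint occupancy measure of stationary policies a product. Long-term decision problems with pairwise preferences are also studied in [8]. If the conversations were compared at independently drawn times, the objective would factorize by definition. Our bounds concern comparison at the same step, as in [1]. The oracle complexity of one-step games [9, 10] measures a different resource, since our lower bounds hold when the game is fully known.

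**Memory in stochastic games.** With an observed joint state, discounted games have stationary optimal strategies [4]. Memory bounds are known for finite-horizon objectives [5] and long-run averages [6]. The complexity of bounded-memory strategies under partial information is studied in [7]. We know of no earlier tight memory bound for discounted games with private chains.

**Techniques for the lower bounds.** Cycles of prime lengths are a classical device for unary automata [11]. Liberty et al. [12] show that sampling rows is an essentially optimal way to sketch a table, with a bound of the same shape as ours. Our Lemma 1 is a variant in which the decoder only has to choose a good action. Its proof uses the information argument for random access codes [13].

Thm. 5 combines the sumcheck protocol [22] with the fingerprint of [23], in its streaming form [24]. That fingerprint was used for hardness of approximation in [25]. The square-root scaling behind quasi-polynomial hardness appears in [26].

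**Techniques for the upper bound.** Matrix games have approximate equilibria with support $O(\epsilon^{-2}\log n)$ [14, 15]. Sampling alone does not prove Thm. 3, because each sample would inherit the memory of the exact equilibrium. Lemma 5 is an instance of approachability [16] with exponential weights [17]. Best responding to calibrated forecasts goes back to [18]; see also [19, 20]. Particle approximations are standard in mean-field control [21]. Ordering the particles is what lets each of ours solve an ordinary MDP, with no error accumulating over time.

## B Proofs

### B.1 Two quizzes

A *quiz of size $\lambda$* has four sets of at most $\lambda$ elements each: rows $\mathcal I$, contents $\mathcal C$, questions $\mathcal Y$ and guesses $\mathcal G$. It also has a score $\sigma:\mathcal G\times\mathcal Y\times\mathcal I\times\mathcal C\to[0,1]$.

The table $T$ is uniform on $\mathcal C^{\mathcal I}$. An *$N$-summary* is a random variable $U$ with at most $N$ values, arbitrarily correlated with $T$. The question $y$ is uniform and independent of $(T,U)$. The quiz is *$(\alpha,\beta,N)$-hard* if both of the following hold.

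- **(a)** Some map $g^*$ satisfies $\mathbb E\,\sigma(g^*(T,y),y,i,T_i)\ge\beta$ for every row $i$.
- **(b)** For every $N$-summary $U$, every guess $g$ computed from $(U,y)$ and independent randomness satisfies
$$\frac1{|\mathcal I|}\sum_i\mathbb E\,\sigma(g,y,i,T_i)\le\alpha.$$

If $T$ consists of independent entries $t_1,t_2,\dots$, subadditivity of conditional entropy gives
$$\sum_jI(t_j;U)\le I(T;U)\le\ln N.\tag{3}$$

**Lemma 1.** Let $B\le2^L$ be a power of two. There is a quiz of size $4^L$ with $LB$ rows that is $(\alpha,\beta,N)$-hard for
$$\alpha=\frac12+\frac1{4\sqrt{3B}},\qquad\beta=\frac12+\frac1{2\sqrt{3B}},\qquad \ln N=\frac{L^2B}{24}.$$

*Proof.* Let $D\in\{\pm1\}^{B\times B}$ be a Hadamard matrix, so $D^\top D$ is $B$ times the identity. Take $\mathcal I=\mathcal Y=[L]\times[B]$ and $\mathcal C=\mathcal G=\{\pm1\}^L$, with
$$\sigma\big(g,(k,j),(\ell,b),c\big)=\tfrac12\big(1+g_\ell D_{jb}c_k\big).$$
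Write $T_{\ell bk}$ for entry $k$ of row $(\ell,b)$.

For (a), fix $(k,j)$ and $\ell$. The signs $\xi_b=D_{jb}T_{\ell bk}$ are independent and uniform. Let $g^*_\ell$ be the sign of $\Sigma=\sum_b\xi_b$, with ties resolved to $+1$. By exchangeability, $\mathbb E[g^*_\ell\xi_b]=\mathbb E|\Sigma|/B$ for every $b$. Since $\mathbb E\Sigma^2=B$ and $\mathbb E\Sigma^4\le3B^2$, Hölder's inequality gives
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge\sqrt{B/3}.$$
This proves (a).

For (b), put $\bar T=\mathbb E[T\mid U]$. Pinsker's inequality gives $\mathbb E\bar T_{\ell bk}^2\le2I(T_{\ell bk};U)$, so $\mathbb E\|\bar T\|_2^2\le2\ln N$ by (3). Given $(U,y)$, the guess is independent of $T$, and $T$ has mean $\bar T$. With $\ell,k,j$ uniform, the average score therefore exceeds $1/2$ by at most
$$\frac1{2B}\,\mathbb E\Big|\sum_bD_{jb}\bar T_{\ell bk}\Big|\le\frac1{2B}\Big(\mathbb E\sum_b\bar T_{\ell bk}^2\Big)^{1/2}\le\frac{\sqrt{2\ln N}}{2LB}=\frac1{4\sqrt{3B}}.$$
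The first inequality uses Cauchy–Schwarz and the orthogonality of the columns of $D$. ∎

**Lemma 2.** For all integers $F\ge2$ and $L\ge1$, there is a quiz of size $F^L$ with $L$ rows that is $(3/\log F,\ 1,\ 4^{L^2})$-hard.

*Proof.* Take $\mathcal I=\mathcal Y=[L]$, $\mathcal C=\mathcal G=[F]^L$ and $\sigma(g,k,\ell,c)=\mathbf 1\{g_\ell=c_k\}$. Answering with column $k$ of $T$ gives (a).

For (b), let $q_{\ell k}=\Pr[g_\ell=T_{\ell k}\mid y=k]$. Fano's inequality gives $q_{\ell k}\ln F\le I(T_{\ell k};U)+\ln2$. Average over the $L^2$ entries and apply (3). The mean of the $q_{\ell k}$ is at most $(\ln4+\ln2)/\ln F=3/\log F$. ∎

### B.2 From quizzes to games

Fix an $(\alpha,\beta,N)$-hard quiz of size $\lambda$, where $\lambda$ exceeds a large absolute constant. The next two constructions have the same actions and the same preference.

The action set is $\mathcal I\times\mathcal G$. The row component matters only at step 1, when it selects the player's row. Certain states are *active*, and each active state determines a triple $(y,i,c)$. Let $z,z'$ have active states with triples $(y,i,c),(y',i',c')$, and let their guesses be $g,g'$. Set
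$$r(z,z')=\tfrac12+\tfrac12\big[\sigma(g,y',i',c')-\sigma(g',y,i,c)\big].\tag{4}$$
Set $r=1/2$ if either state is inactive. This is a valid preference. We call the two terms in the bracket the *scores* of the two players.

**Lemma 3 (Time as a table).** There is a deterministic independent game of size at most $\lambda^8$ with the following property. If $H\ge\lambda^{6|\mathcal I|}$, every stationary controller with $|\mathcal M|\le N/\lambda^6$ satisfies
$$\underline W\le\frac{1+\alpha-\beta}2+\frac2\lambda.\tag{5}$$
This holds for both discounted and finite horizons.

*Proof.* **The game.** Identify $\mathcal C$ with $\{0,\dots,|\mathcal C|-1\}$ and $\mathcal Y$ with $\{0,\dots,J-1\}$. By the prime number theorem, there are distinct primes $P_i\in(\lambda^3,2\lambda^3]$ for $i\in\mathcal I$. For $e\ge0$, define the table $T(e)$ by
$$T_i(e)=(e\bmod P_i)\bmod|\mathcal C|.$$
There is an inactive initial state, and there are active states $(i,u)$ with $u\in\mathbb Z_{JP_i}$. Selecting row $i$ leads to $(i,0)$. From $(i,u)$, every action leads to $(i,u+1)$. Thus $|\mathcal S|\le1+2\lambda^5\le\lambda^6$ and $|\mathcal A|\le\lambda^2$.

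Write a step $h\ge2$ as $h=2+eJ+y$ with $0\le y<J$, and call $e$ its *epoch*. At this step $u=(e\bmod P_i)J+y$. Hence the state determines $(y,i,T_i(e))$, which is the triple used in (4).

The opponent selects a uniform row and guesses $g^*(T(e),y)$ at step $h$.

**Smoothing the weights.** Let $\Lambda=J\prod_iP_i\le\lambda^{5|\mathcal I|}$, so that $\Lambda/H\le1/\lambda$. Divide the steps $h\ge2$ into consecutive blocks of length $\Lambda$, and replace $w$ by its average on each block. Since $w$ is nonincreasing, a telescoping sum bounds the $\ell_1$ change by $\Lambda w_2\le1/\lambda$. Normalize the result to a probability distribution $\rho$ on the steps $h\ge2$. This is a further $\ell_1$ change of $w_1\le1/\lambda$.

We have $|r-1/2|\le1/2$, and step 1 is a tie. So $W$ is within $1/\lambda$ of the expected preference at a step $h\sim\rho$ drawn independently of the play. At finite horizon, we let the play continue past $H$ for this purpose.

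Under $\rho$, the question $y$ is uniform and independent of $e$, and $e$ is uniform modulo $\prod_iP_i$. By the Chinese remainder theorem, the residues $e\bmod P_i$ are independent and uniform. Therefore $T(e)$ has full support, and its total variation distance from uniform is at most $\sum_i|\mathcal C|/P_i\le1/\lambda$.

**The opponent's score.** The controller's row is chosen at step 1 and is independent of $(e,y)$. By (a), the opponent's expected score is at least $\beta-1/\lambda$.

**The controller's score.** Let $U=(S_{2+eJ},M_{2+eJ})$ be the controller's state and memory at the start of the epoch. It has at most $N$ values, and $(e,U)$ is independent of $y$.

The controller is stationary and there are no shared prompts, so $(S_h,M_h)$ is a time-homogeneous Markov chain. Consequently, given $(e,U,y)$, the law of the guess $g$ made $y$ steps later depends only on $(U,y)$. The opponent's row is uniform and independent of all these variables. The controller's expected score is thus $\mathbb E\,\chi(T(e))$, where
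$$\chi(t)=\mathbb E\Big[\frac1{|\mathcal I|}\sum_i\sigma(g,y,i,t_i)\ \Big|\ T(e)=t\Big]\in[0,1].$$
Now draw an exactly uniform table $T$, and draw $U$ from its conditional law given $T(e)=T$. This is an $N$-summary, so (b) gives $\mathbb E\,\chi(T)\le\alpha$. Hence $\mathbb E\,\chi(T(e))\le\alpha+1/\lambda$.

Substituting both scores into (4) and adding the smoothing error gives (5). ∎

**Lemma 4 (Prompts as a table).** There is a game of size at most $\lambda^8$, with at most $\lambda^2$ shared prompts, in which (5) holds for every $H\ge\lambda^3$ and every clocked controller with $|\mathcal M|\le N/\lambda^6$.

*Proof.* Let $\mathcal I=[m]$, and let the prompts be uniform on $\mathcal C\times\mathcal Y$. Let $T_j$ be the first component of $X_{j+1}$ for $j\in[m]$, and let $y$ be the second component of $X_{m+2}$.

After step 1, the state records $\min\{h,m+2\}$ and the selected row $i$. It also records $T_i$ and $y$ once they have appeared. There are at most $\lambda^6$ states. Those reached from step $m+2$ onward are active, with triple $(y,i,T_i)$.

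The opponent selects a uniform row and guesses $g^*(T,y)$ at all active steps. The controller's row is independent of $(T,y)$, so the opponent's expected score is at least $\beta$.

The pair $U=(S_{m+1},M_{m+1})$ is an $N$-summary, and $y$ is independent of $(T,U)$. For each fixed $h\ge m+2$, the controller's guess is computed from $(U,y)$ and randomness independent of $(T,U,y)$. Its expected score is at most $\alpha$. The inactive steps have total weight at most $(m+1)/H\le1/\lambda$, and (5) follows. ∎

### B.3 Proofs of Theorems 1, 2 and 4

*Proof of Thm. 1.* In the stated range, (1) is $O(\log H)$. Together with Thm. 3, this gives the upper bound.

For the lower bound, put
$$L=\Big\lfloor\min\Big\{\frac{\log n}{16},\sqrt{\frac{\log H}{12}}\Big\}\Big\rfloor,$$
and let $B$ be the largest power of two not exceeding
$$\min\Big\{\frac1{(15\epsilon)^2},\ \frac{\log H}{12L^2},\ 2^L\Big\}.$$
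All three terms are at least 1. Since $H\ge n$, the integer $L$ tends to infinity with $n$.

Apply Lemma 3 to the quiz of Lemma 1, with $\lambda=4^L$. The size is at most $2^{16L}\le n$, and $\lambda^{6LB}=2^{12L^2B}\le H$. For large $L$,
$$\log(N/\lambda^6)=\frac{L^2B}{24\ln2}-12L\ge\frac{L^2B}{24}.$$
Every stationary controller with at most $L^2B/24$ bits therefore has
$$\underline W\le\frac12-\frac1{8\sqrt{3B}}+\frac2{4^L}\le\frac12-\frac1{14\sqrt B}<\frac12-\epsilon.$$
The middle inequality holds for large $L$, because $8\sqrt3<14$ and $B\le2^L$.

It remains to bound $L^2B$ from below. If the second term attains the minimum defining $L$, then $L^2B\ge L^2=\Omega(\log H)$. Otherwise $L=\Theta(\log n)$ and $2^L\ge n^{1/16}/2\ge(15\epsilon)^{-2}$. In that case
$$L^2B\ge\frac12\min\Big\{\frac{L^2}{(15\epsilon)^2},\frac{\log H}{12}\Big\},$$
as required. ∎

*Proof of Thm. 2.* Put $\log F=\lceil3/\delta\rceil$ and
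$$L=\Big\lfloor\min\Big\{\frac{\log n}{8\log F},\sqrt{\frac{\log H}{6\log F}}\Big\}\Big\rfloor.$$
Apply Lemma 3 to the quiz of Lemma 2, with $\lambda=F^L$. The conditions on the size and the horizon hold. For large $L$, we have $\log(N/\lambda^6)=2L^2-6L\log F\ge L^2$. Every stationary controller with at most $L^2$ bits thus has $\underline W\le\delta/2+2/\lambda\le\delta$. ∎

*Proof of Thm. 4.* Repeat both lower bound proofs with Lemma 4 in place of Lemma 3, deleting the terms involving $H$ from the choices of $L$ and $B$. The horizon condition holds because $H\ge n\ge\lambda^8$. ∎

### B.4 Proof of Theorem 3

**Lemma 5.** For all $z^1,\dots,z^K,z'\in\mathcal Z$, the forecasts (2) satisfy
$$\sum_{k=1}^KR(z',z^k)\le\sum_{k=1}^K\big[R(z',p^k)-R(z^k,p^k)\big]+\sqrt{2K\ln n}.$$

*Proof.* Let $c_k(z)=R(z,z^k)-R(z,p^k)+R(z^k,p^k)$. The last term does not depend on $z$, so $p^k\propto\exp(\eta\sum_{j<k}c_j)$. By antisymmetry of $R$,
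$$\mathbb E_{z\sim p^k}\,c_k(z)=R(p^k,z^k)-R(p^k,p^k)+R(z^k,p^k)=0.$$
The values of $c_k$ lie in an interval of length 2. By Hoeffding's lemma, the potential $\Phi_k=\sum_z\exp(\eta\sum_{j\le k}c_j(z))$ satisfies $\Phi_k\le\exp(\eta^2/2)\,\Phi_{k-1}$. Since $\Phi_0\le n$,
$$\sum_kc_k(z')\le\frac{\ln n}{\eta}+\frac{\eta K}2=\sqrt{2K\ln n}.\qquad∎$$

*Proof of Thm. 3.* A finite MDP has an optimal deterministic Markov policy, which can be chosen stationary under discounting [28]. So the algorithm is well defined. Its memory is $(k,s^1,\dots,s^{k-1})$, which gives the stated count.

Fix an opponent $\pi'$. Run it together with all $K$ components, on the same initial state and prompts and with independent private randomness. Let $Z_h^k$ be the state–action pair of component $k$. Let $p_h^k$ be the forecast computed from $Z_h^1,\dots,Z_h^{k-1}$.

Components $1,\dots,k-1$ are unaffected by later components and by the opponent. Together with component $k$, they form an optimally controlled trajectory of $\mathcal P_k$. Together with the opponent, they form a trajectory of $\mathcal P_k$ from the same initial state under a history-dependent policy. Even given all past prompts, the law of the next state depends only on the current state and action, so the Bellman optimality inequality applies to this policy. Hence
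$$\sum_hw_h\,\mathbb E\big[R(Z'_h,p_h^k)-R(Z_h^k,p_h^k)\big]\le0\qquad\text{for every }k.$$
Apply Lemma 5 at each step and to each realization. Taking expectations and summing with weights $w_h$ gives
$$\frac1K\sum_k\sum_hw_h\,\mathbb E\,R(Z'_h,Z_h^k)\le\sqrt{\frac{2\ln n}K}.$$
The output controller $\pi$ plays as a uniformly chosen component. The left side is therefore $W(\pi',\pi)-1/2=1/2-W(\pi,\pi')$. ∎

### B.5 Proof of Theorem 5

We build a game in which each player proves a claim about a formula and audits the other player's proof.

**The formula.** Take a 3-CNF formula. Replace repeated variables by copies linked in cycles of implications, and pad with clauses on fresh variables. At a linear cost, we obtain $m=k^2$ clauses and $v\le3m$ variables, each occurring at most three times.

Fix a prime $P\in(m^2,2m^2]$. Over $\mathbb F_P$, represent a literal by $x_t$ or $1-x_t$, and a missing literal by $0$. A clause with literals $l_1,l_2,l_3$ becomes $C_j=1-\prod_i(1-l_i)$. The polynomial $\varphi=\prod_jC_j$ has individual degrees at most 3. The sum $\theta=\sum_{x\in\{0,1\}^v}\varphi(x)$ is the number of satisfying assignments modulo $P$.

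**A fingerprint for $\varphi(x)$.** Fix a generator $\omega$ of $\mathbb F_P^*$. Let $\operatorname{ind}(a)\in\{0,\dots,P-2\}$ be the discrete logarithm of $a\ne0$, and set $\operatorname{ind}(0)=mP$. For $x\in\mathbb F_P^v$, define the integer
$$E(x)=\sum_j\operatorname{ind}(C_j(x))\le m^2P.$$
Then $\varphi(x)=\operatorname{dec}(E(x))$, where $\operatorname{dec}(E)=0$ for $E\ge mP$ and $\operatorname{dec}(E)=\omega^E$ otherwise.

Fix a prime $Q\in(m^2P,2m^2P]$. Write the three literal values of clause $j$ in binary, as $d=3\lceil\log P\rceil$ bits $\tau_{j,1}(x),\dots,\tau_{j,d}(x)$. Each bit depends on at most one coordinate of $x$. There is one multilinear polynomial $\Gamma$ over $\mathbb F_Q$ with $\Gamma(\tau_j(x))=\operatorname{ind}(C_j(x))$ for all $j$ and $x$.

Index the clauses by $(a,b)\in[k]^2$, and let $\ell_a$ be the Lagrange basis on $[k]\subset\mathbb F_Q$. Put
$$u_{b,i}(\zeta)=\sum_a\ell_a(\zeta)\,\tau_{(a,b),i}(x),\qquad\psi_x(\zeta)=\sum_b\Gamma\big(u_{b,1}(\zeta),\dots,u_{b,d}(\zeta)\big).$$
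Then $\deg\psi_x\le dk$ and $\sum_{a\in[k]}\psi_x(a)=E(x)$, reading field elements as integers in $[0,Q)$. For fixed $\zeta$, the $kd$ values $u_{b,i}(\zeta)$ can be accumulated as $x_1,\dots,x_v$ arrive.

**The game.** The shared prompts are uniform on $\mathbb F_P$. Each conversation runs as follows.

1. The first action chooses a claim $c_0\in\mathbb F_P$ and a point $\zeta\in\mathbb F_Q$.
2. For $t=1,\dots,v$, the action is a polynomial $q_t$ over $\mathbb F_P$ of degree at most 3, and the following prompt is called $x_t$. The transition raises a permanent flag if $q_t(0)+q_t(1)\ne c_{t-1}$. It replaces the claim by $c_t=q_t(x_t)$ and updates the values $u_{b,i}(\zeta)$.
3. The next action is a polynomial $\psi$ over $\mathbb F_Q$ of degree at most $dk$. The flag is raised unless $\operatorname{dec}(\sum_a\psi(a))=c_v$. The conversation enters an absorbing state that stores the flag, $\psi$, $\zeta$ and $\psi_x(\zeta)$.

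One absorbing state is *refuted* by another if it is flagged, or if its polynomial $\psi$ disagrees at $\zeta'$ with the value stored by the other. An unrefuted state beats a refuted one with probability 1. All other comparisons are ties.

States and actions take $O(kd\log Q)=O(\sqrt m\log^2m)$ bits. Choose $n=2^{\Theta(\sqrt m\log^2m)}$ above the size of the game, and set $H=n$. The tables can be written in time $\mathrm{poly}(n)$.

**Extracting the count.** The honest opponent claims $\theta$ and picks $\zeta'$ uniformly. It sends the polynomials
$$q_t^*(\cdot)=\sum_{b\in\{0,1\}^{v-t}}\varphi(x_1,\dots,x_{t-1},\cdot,b)$$
and then $\psi_x$. It is never refuted.

Suppose a solver guarantees $\delta$. Let $\mathcal E$ be the event that it raises no flag and that $c_v=\varphi(x)$. Outside $\mathcal E$, either it is flagged or $\psi\ne\psi_x$. Since $\zeta'$ is independent of the solver's play and of the prompts, in the latter case it escapes refutation with probability at most $dk/Q$. Playing it against the honest opponent gives
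$$\delta\le\frac{v+2}H+\frac12\Pr[\mathcal E]+\frac{dk}Q.$$
Hence $\Pr[\mathcal E]\ge\delta$ for large $m$.

If $c_{t-1}$ differs from the true partial sum $q_t^*(0)+q_t^*(1)$, then any $q_t$ that avoids the flag differs from $q_t^*$. The two agree at the fresh prompt $x_t$ with probability at most $3/P$. Therefore
$$\Pr[\mathcal E,\ c_0\ne\theta]\le3v/P\le9/m.$$

We can run the solver on our own random prompts and test $\mathcal E$ without simulating any opponent. Do this $m$ times, and return the most frequent $c_0$ among the runs in $\mathcal E$. By Hoeffding's inequality, the answer is $\theta$ except with probability $\exp(-\Omega(\delta^2m))$.

Repeat for $3m$ distinct primes in $(m^2,2m^2]$, which exist for large $m$. Their product exceeds $2^v$, so the formula is unsatisfiable exactly when all the residues vanish.

Finally, $\log^2n/(\log\log n)^4=\Theta(m)$ and $\mathrm{poly}(n)=2^{o(m)}$. A solver as fast as in the statement would thus decide 3-SAT in randomized time $2^{o(m)}$, contradicting the hypothesis. ∎

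## C Limitation and open directions

Our results concern finite state spaces, as in the tabular setting of [1]. If the state is the entire transcript, it already contains the clock and all prompts, and an infinite horizon makes the state space infinite. The lower bounds are worst-case, and we have not optimized their constants. They do not exclude $O(\epsilon^{-1})$ updates for a method that pays for a clock.

Thm. 5 relies on unpredictable shared prompts. We leave open the time complexity of independent discounted games when $\gamma$ is given in binary. It is also open whether the factor $\epsilon^{-2}$, which is tight for memory, is necessary in the exponent of the running time.
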